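# Cube-Root Asymptotics for Stumps by Skorokhod Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split point of a least squares stump converges at rate $n^{-1/3}$, with the maximizer of a Brownian motion with parabolic drift as its limit. This is the main theorem behind Bühlmann and Yu's explanation of bagging; its drift constant was corrected by Banerjee and McKeague. Both proofs rest on empirical process theory. We give a short proof from classical tools. After sorting the sample and embedding the errors in a Brownian motion, the least squares criterion equals the limit process on a random grid, up to an error dominated by the parabola. One inequality then yields the rate and the limit law together. We obtain the original limit for known levels and the corrected joint limit for estimated levels, and we settle a degenerate case which the original assumptions allow.

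## 1 Introduction

Decision trees are unstable because their split points fluctuate, and the benefit of aggregating trees depends on the size of these fluctuations. The basic case is the stump, a tree with one split.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of a real pair $(X,Y)$ with $Y=f(X)+\varepsilon$. The least squares stump is any measurable choice of

$$(\hat\beta_\ell,\hat\beta_u,\hat d_n)\in\operatorname{argmin}_{\beta_\ell,\beta_u,d}\sum_{i=1}^n\big(Y_i-\beta_\ell\mathbb 1_{[X_i<d]}-\beta_u\mathbb 1_{[X_i\ge d]}\big)^2. \tag{1.1}$$

It estimates

$$(\beta_\ell^0,\beta_u^0,d^0)=\operatorname{argmin}_{\beta_\ell,\beta_u,d}\ \mathbb E\big(Y-\beta_\ell\mathbb 1_{[X<d]}-\beta_u\mathbb 1_{[X\ge d]}\big)^2. \tag{1.2}$$

We write $\tilde d_n$ for a minimizer in (1.1) when the levels are held at $\beta_\ell^0,\beta_u^0$.

Bühlmann and Yu (2000, Theorem 3.1) state that $n^{1/3}(\hat d_n-d^0)$ has a limit of the type found by Chernoff (1964). They replace $\hat d_n$ by $\tilde d_n$ and verify the seven conditions of the cube-root theorem of Kim and Pollard (1990). Banerjee and McKeague (2007), whose work is the closest to ours, showed that this replacement is invalid: the estimated levels also fluctuate at order $n^{-1/3}$, which changes the drift. They derive the correct law by empirical process methods for all three parameters. That route passes through consistency, a rate of convergence, weak convergence of a localized criterion, and an argmax theorem. See also Song, Banerjee and Kosorok (2016) for locally misspecified models.

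Of these four stages we keep only consistency. We count observations outward from $d^0$ and eliminate the levels by an exact identity. The noise becomes a single random walk, the same for every $n$, which we realize as a Brownian motion observed at random times. The strong law of large numbers controls this walk and these times over their whole range. The resulting approximation therefore holds in any shrinking neighborhood of $d^0$, and no preliminary rate is needed.

The ingredients have precedents. Bhattacharya (1974) applied Skorokhod embedding to responses sorted by a covariate. Combining the embedding with the strong law is a textbook route to Donsker's theorem [cf. Breiman, 1968]. Sharper embeddings have been used for cube-root problems in isotonic regression [Durot, 2002]. Eliminating the levels is customary in change-point analysis [Bai, 1994]. Our contribution is the way these are combined in expansion (5.8) and the argument following it.

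Section 2 states the results, section 3 gives two examples, and section 4 concludes. All proofs are in section 5.

## 2 The limit law of the split point

### 2.1 Independent errors

We assume the following.

**(A1)** $\mathbb EY^2<\infty$, the c.d.f. $F$ of $X$ is continuous, and the minimizer in (1.2) is unique, with $\beta_\ell^0\ne\beta_u^0$.

**(A2)** $F$ and $f$ are differentiable at $d^0$, with $p=F'(d^0)>0$ and $f'(d^0)\neq0$.

**(A3)** $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

The assumptions of Bühlmann and Yu imply these. In particular, their tail condition gives $\mathbb EY^2<\infty$, and their error density gives $\sigma^2>0$.

Put $q=F(d^0)$, which lies in $(0,1)$ by (A2), and

$$\sigma_0^2=p\sigma^2,\qquad b_0=\frac{p|f'(d^0)|}{2},\qquad b=b_0-\frac{p^2|\beta_u^0-\beta_\ell^0|}{8q(1-q)},$$

$$c_\ell=\frac{p(\beta_u^0-\beta_\ell^0)}{2q},\qquad c_u=\frac{p(\beta_u^0-\beta_\ell^0)}{2(1-q)}.$$

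For a standard two-sided Brownian motion $B$ and $\gamma>0$, let

$$W(\gamma)=\operatorname{argmax}_t\,[\sigma_0B(t)-\gamma t^2].$$

By Brownian scaling, $W(\gamma)$ is distributed as $(\sigma_0/\gamma)^{2/3}\operatorname{argmax}_t[B(t)-t^2]$.

**Theorem 2.1** *Assume (A1)–(A3). Then, as $n\to\infty$:*

*(i) $n^{1/3}(\tilde d_n-d^0)\to_D W(b_0)$.*

*(ii) If $b>0$, then*
$$n^{1/3}\big(\hat\beta_\ell-\beta_\ell^0,\ \hat\beta_u-\beta_u^0,\ \hat d_n-d^0\big)\to_D(c_\ell,c_u,1)\,W(b).$$

*(iii) Otherwise, $n^{1/3}|\hat d_n-d^0|\to\infty$ in probability.*

Proof: see section 5.

**Remark 2.1.** The limit printed by Bühlmann and Yu has the law of $W(b_0)$, and (i) is the statement that their proof addresses. Since $b<b_0$, parts (ii) and (iii) show that this is never the limit for $\hat d_n$, so the constant must be corrected. Part (ii) is the correction of Banerjee and McKeague (2007, Theorem 2.1). It changes the scale of the limit but preserves its shape and the rate.

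**Remark 2.2.** Banerjee and McKeague display the inequality $b>0$ in their theorem, and note that $b<0$ contradicts uniqueness. Example 3.2 shows that $b=0$ can occur. Part (iii) is therefore needed to cover all models satisfying the original assumptions.

### 2.2 Errors depending on the covariate

Banerjee and McKeague also go beyond the model of Bühlmann and Yu by allowing heteroscedastic errors. Their conditions imply (A1), (A2) and the following.

**(A3′)** $\mathbb E[\varepsilon|X]=0$, and $\mathbb E[\varepsilon^2|X=x]\to\sigma^2\in(0,\infty)$ as $x\to d^0$. Moreover, $\mathbb E[\varepsilon^2\mathbb 1_{[|\varepsilon|>M]}|X=x]\to0$ as $M\to\infty$, uniformly for $x$ near $d^0$.

**Proposition 2.1** *Parts (i) and (ii) of Theorem 2.1 hold with (A3′) in place of (A3).*

Proof: see section 5.

This supplement uses the same expansion of the criterion, with standard limit theorems in place of the embedding. Theorem 2.1 does not depend on it.

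## 3 Examples

Both examples have standard normal errors and satisfy all assumptions of Bühlmann and Yu.

**Example 3.1** [Linear regression function]. Let $X$ be uniform on $(0,1)$ and $f(x)=2+3x$. Splitting at $d$ lowers the risk of the best constant fit by $\frac94d(1-d)$. Hence $d^0=1/2$ and $\beta_u^0-\beta_\ell^0=3/2$, so $b_0=3/2$ and $b=3/4$. Estimating the levels widens the limit law by the factor $2^{2/3}$.

**Example 3.2** [Vanishing drift]. Let $X$ be uniform on $(-1,1)$ and $f(x)=x+2x^3$. Then $\mathbb EY=0$, and splitting at $d$ lowers the risk by

$$\frac{(\mathbb E[Y\mathbb 1_{[X<d]}])^2}{F(d)(1-F(d))}=\frac{(1-d^2)(2+d^2)^2}{4}=1-\frac34d^4-\frac14d^6 .$$

The unique minimizer in (1.2) is $(-1,1,0)$. Here $b_0=1/4$ and $b=0$, so the cube-root rate fails for $\hat d_n$.

## 4 Conclusions

The cube-root law for stumps follows from the strong law of large numbers, the $n^{-1/2}$-rate of the empirical c.d.f., and Skorokhod's embedding of an i.i.d. sequence. None of these concerns maximizers or cube-root scaling. Given them, Theorem 2.1 requires no entropy bound, maximal inequality, peeling argument, weak convergence of processes or argmax theorem. The proof also shows where the corrected constant comes from: $b_0-b$ is contributed by the two squares in (5.2), which are the gain from refitting the levels.

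## 5 Proofs

We use two classical facts.

**Fact 5.1** [Kolmogorov, 1933]. *The empirical c.d.f. $F_n$ of an i.i.d. sample from a continuous $F$ satisfies $\sup_x|F_n(x)-F(x)|=O_P(n^{-1/2})$.*

**Fact 5.2** [Skorokhod; see Billingsley, 1995, Theorem 37.7]. *For any law with mean 0 and variance 1, there exist a Brownian motion $B$ and times $0=T_0\le T_1\le\cdots$ such that the differences $T_k-T_{k-1}$ are i.i.d. with mean 1, and the increments $B(T_k)-B(T_{k-1})$ are i.i.d. with the given law.*

### Proof of Theorem 2.1

Replace $X$ by $p(X-d^0)$ and $Y$ by $(2Y-\beta_\ell^0-\beta_u^0)/(\beta_\ell^0-\beta_u^0)$. By the scaling formula for $W(\gamma)$, it suffices to prove the theorem after this change. Thus we assume

$$d^0=0,\qquad p=1,\qquad\beta_\ell^0=1,\qquad\beta_u^0=-1.$$

With these levels, moving the split from $0$ to $d$ changes the risk by $-4\int_0^df\,dF$. This is nonnegative for all $d$, so $f(0)=0$ and $f'(0)<0$. Consequently

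$$f'(0)=-2b_0,\quad \sigma_0=\sigma,\quad b=b_0-\frac1{4q}-\frac1{4(1-q)},\quad c_\ell=-\frac1q,\quad c_u=-\frac1{1-q}.$$

**Step 1: consistency.** Almost surely, the moments $n^{-1}\sum_i(1,Y_i,Y_i^2)\mathbb 1_{[X_i<d]}$ converge to their expectations uniformly in $d\in[-\infty,\infty]$. Indeed, after splitting $Y$ into positive and negative parts, they are monotone in $d$, and the strong law gives convergence at rational $d$ and at $\pm\infty$ to continuous limits. The same holds for the cells $\{X_i\ge d\}$.

Let $\rho_n(d)$ be the mean squared residual at split $d$, minimized over the levels, and let $\rho(d)$ be its population version. A cell with moments $(m_0,m_1,m_2)$ contributes $m_2-m_1^2/m_0\in[0,m_2]$, or $0$ if it is empty. Hence $d_n\to d$ implies $\rho_n(d_n)\to\rho(d)$, also along subsequences. [Use continuity if the limiting cell has positive probability, and $m_2\to0$ if it does not.]

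Every limit point $d\in[-\infty,\infty]$ of $\hat d_n$ therefore satisfies $\rho(d)\le\rho(0)$. An infinite $d$ gives a constant fit, which is a stump with equal levels. So (A1) forces $d=0$, and $\hat d_n\to0$ almost surely. The same reasoning gives $\tilde d_n\to0$, its criterion being linear in the moments.

**Step 2: an exact criterion.** Sort the observations and label them by integers, so that

$$\cdots<X_{(-1)}<X_{(0)}<0\le X_{(1)}<X_{(2)}<\cdots.$$

Let $Y_{(j)}$ be the response attached to $X_{(j)}$. Define two-sided partial sums by $S_0=0$ and $S_k-S_{k-1}=Y_{(k)}$. By *split $k$* we mean the partition whose left cell consists of the labels $j\le k$. Put $N=\#\{i:X_i<0\}$ and

$$R_\ell=\sum_i(Y_i-1)\mathbb 1_{[X_i<0]},\qquad R_u=\sum_i(Y_i+1)\mathbb 1_{[X_i\ge0]}.$$

The optimal levels are the population cell means, so both sums have centered i.i.d. terms and are $O_P(n^{1/2})$.

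With levels $1,-1$, passing from split $0$ to split $k$ lowers the residual sum of squares by $4S_k$. At split $k$, the sample cell means differ from these levels by

$$\frac{R_\ell+S_k-k}{N+k}\qquad\text{and}\qquad\frac{R_u-S_k-k}{n-N-k}. \tag{5.1}$$

Refitting a level lowers the sum of squares by the cell size times the squared difference. Thus the split $\tilde k$ induced by $\tilde d_n$ maximizes $S_k$, and the split $\hat k$ induced by $\hat d_n$ maximizes

$$C_k=S_k+\frac{(R_\ell+S_k-k)^2}{4(N+k)}+\frac{(R_u-S_k-k)^2}{4(n-N-k)}, \tag{5.2}$$

where an empty cell contributes zero.

Set $r=n^{2/3}$ and $w_k=r+|k|$. By Step 1, $\hat k/n$ and $\tilde k/n$ tend to zero. Choose deterministic integers $K=K_n$ with

$$K/n\to0,\qquad K/r\to\infty,\qquad\mathbb P[\,|\hat k|<K,\ |\tilde k|<K\,]\to1.$$

Since $N/n\to q$, with probability tending to one all labels $|k|\le K$ occur and their splits have two nonempty cells. We work on these events. **All remainders below are uniform in this window:** $a_k=o_P(v_k)$ means that $\max_{|k|\le K}|a_k|/v_k\to0$ in probability.

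**Step 3: one random walk for all $n$.** Apply Fact 5.2 to $\varepsilon/\sigma$ for positive times and, independently, to $-\varepsilon/\sigma$ for negative times. This gives a two-sided Brownian motion $B$ and times $(T_k)_{k\in\mathbb Z}$ such that

$$E_k=\sigma B(T_k)$$

has i.i.d. increments $E_k-E_{k-1}$, distributed as $\varepsilon$. Take all of this independent of the covariates.

For each $n$, give the observation with label $j$ the error $E_j-E_{j-1}$. The labels are distinct and depend only on the covariates, so by (A3) the sample has the correct law. We use this version of the sample from now on. Statements in probability from Steps 1 and 2 remain valid.

By the strong law, $E_k=o(|k|)$ and $T_k-k=o(|k|)$ almost surely as $|k|\to\infty$. Neither sequence depends on $n$. Any fixed sequence $a_k=o(|k|)$ satisfies $\sup_k|a_k|/(r+|k|)\to0$ as $r\to\infty$. Hence

$$E_k=o_P(w_k),\qquad T_k=k+o_P(w_k). \tag{5.3}$$

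**Step 4: expansion.** Since $F_n(X_{(j)})-F_n(0-)=j/n$, Fact 5.1 gives $F(X_{(j)})-q=j/n+O_P(n^{-1/2})$, uniformly in $j$. The right side tends to zero uniformly in the window. Because $F$ is monotone with $F'(0)=1$, so does $X_{(j)}$. Differentiability of $F$ and $f$ at $0$, together with $n^{1/2}=o(r)$, now yields

$$nX_{(j)}=j+o_P(w_j),\qquad nf(X_{(j)})=-2b_0\,j+o_P(w_j). \tag{5.4}$$

Summing the second relation over the $|k|$ labels that enter $S_k$, we get

$$S_k=E_k-b_0k^2/n+o_P(w_k^2/n). \tag{5.5}$$

In particular $S_k=o_P(w_k)$, by (5.3) and $w_K/n\to0$. Also $R_\ell,R_u=o_P(r)$. Both numerators in (5.1) are therefore $-k+o_P(w_k)$, while the denominators are $n(q+o_P(1))$ and $n(1-q+o_P(1))$. Substitution in (5.2) gives

$$C_k=E_k-bk^2/n+o_P(w_k^2/n). \tag{5.6}$$

From (5.1), (5.4) and $X_{(\hat k)}<\hat d_n\le X_{(\hat k+1)}$ we also read off

$$n^{1/3}(\hat\beta_\ell-1,\ \hat\beta_u+1,\ \hat d_n)=(c_\ell,c_u,1)\,\hat k/r+o_P(1+|\hat k|/r). \tag{5.7}$$

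Now put

$$t_k=T_k/r,\qquad Q_n(t)=\sigma r^{-1/2}B(rt)-bt^2.$$

For every $n$, the process $Q_n$ has exactly the law of $\sigma B(t)-bt^2$. By (5.3), $k/r=t_k+o_P(1+|t_k|)$. Since $r^2/n=r^{1/2}$, (5.6) becomes

$$r^{-1/2}C_k=Q_n(t_k)+o_P(1+t_k^2). \tag{5.8}$$

**Step 5: comparison.** Write $\hat t=t_{\hat k}$. Let $V_n$ be any finite random time such that the law of $(Q_n,V_n)$ does not depend on $n$. The index $k=\lfloor rV_n\rfloor$ lies in the window with probability tending to one, and $t_k-V_n=o_P(1)$ by (5.3). The process $Q_n(V_n+\cdot)$ is continuous and has a fixed law, so $Q_n(t_k)=Q_n(V_n)+o_P(1)$. Thus $C_{\hat k}\ge C_k$ and (5.8) give

$$\frac{Q_n(V_n)-Q_n(\hat t)}{1+\hat t^{\,2}}\le o_P(1). \tag{5.9}$$

*Part (ii).* Let $b>0$. Almost surely $Q_n(t)/t^2\to-b$ as $|t|\to\infty$, so $Q_n$ attains its maximum. The maximizer $W_n$ is almost surely unique, by the following standard argument. For two disjoint compact intervals with rational endpoints, the difference of the two maxima is the Gaussian increment across the gap plus a variable independent of it. The difference is therefore almost surely nonzero.

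For $\eta>0$ define

$$D_n=\inf_{|t-W_n|\ge\eta}\frac{Q_n(W_n)-Q_n(t)}{1+t^2}.$$

The ratio is continuous and positive on this closed set, and tends to $b$ at $\pm\infty$. Hence $D_n>0$ almost surely. Its law does not depend on $n$. Taking $V_n=W_n$ in (5.9),

$$\mathbb P[\,|\hat t-W_n|\ge\eta\,]\le\mathbb P[D_n\le o_P(1)]+o(1)\to0 .$$

So $\hat t=W_n+o_P(1)$, and hence $\hat k/r=W_n+o_P(1)$. Since $W_n$ is distributed as $W(b)$, (5.7) proves (ii).

*Part (i).* Use $S_k$, $\tilde k$ and (5.5) in place of $C_k$, $\hat k$ and (5.6). This replaces $b$ by $b_0>0$ in the argument just given, so $\tilde k/r\to_DW(b_0)$. By (5.4), $n^{1/3}\tilde d_n=\tilde k/r+o_P(1)$.

*Part (iii).* If $b\le0$, then $Q_n$ is almost surely unbounded above on $[0,\infty)$. Fix $M>0$, and let $V_n$ be the first positive time at which $Q_n$ reaches $1+\max_{|t|\le M}Q_n(t)$. On the event $|\hat t|\le M$, the left side of (5.9) is at least $1/(1+M^2)$. The probability of this event therefore tends to zero. Thus $|\hat t|\to\infty$ and $|\hat k|/r\to\infty$ in probability, and (5.7) proves (iii). □

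### Proof of Proposition 2.1

The normalization, Steps 1 and 2, and (5.4) do not use independence of $\varepsilon$ and $X$. Let $e_j=Y_{(j)}-f(X_{(j)})$, and let $E_k$ now denote their two-sided partial sums. Given the covariates, the $e_j$ are independent and centered.

By (5.4), there are constants $\delta_n\to0$ such that $\max_{|j|\le K}|X_{(j)}|\le\delta_n$ with probability tending to one. Condition on any such covariates. By (A3′), for large $n$ the $e_j^2$ in the window are uniformly integrable, and their means tend uniformly to $\sigma^2$.

For independent centered summands and increasing positive weights, the inequality of Hájek and Rényi (1955) states that

$$\mathbb P\Big[\max_{1\le k\le K}|E_k|/w_k\ge x\Big]\le x^{-2}\sum_{k=1}^K\operatorname{Var}(e_k)/w_k^2 .$$

[Its use for locating a split follows Bai, 1994.] The sum is $O(1/r)$, and the same bound holds for negative $k$. Hence $E_k=O_P(r^{-1/2}w_k)$ uniformly. The derivation of (5.5)–(5.7) used only $E_k=o_P(w_k)$, so these relations persist. With $s=k/r$,

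$$r^{-1/2}C_k=r^{-1/2}E_k-bs^2+o_P(1+s^2),\qquad r^{-1/2}E_k=O_P(1+|s|).$$

For $b>0$, the inequality $C_{\hat k}\ge C_0\ge0$ now forces $\hat k/r=O_P(1)$.

The normalized partial sums of an independent centered array satisfying Lindeberg's condition, indexed by accumulated variance, converge weakly to Brownian motion [Prokhorov, 1956]. Apply this conditionally on the covariates, on each side of $0$. It shows that $s\mapsto r^{-1/2}C_{\lfloor rs\rfloor}$, continued as a constant beyond each end of the window, converges weakly to $\sigma B(s)-bs^2$ in the uniform norm on compact intervals.

Under such convergence to a continuous process with an almost surely unique maximizer, any tight sequence of maximizers converges in law to that maximizer [van der Vaart and Wellner, 1996, Theorem 3.2.2]. So $\hat k/r\to_DW(b)$, and (5.7) gives (ii). Part (i) follows in the same way from (5.5) and (5.4). □
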